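# Tight Lower Bounds for BMRM on Bounded Training Sets of Logarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cutting plane solvers BMRM and SVM-Perf train a linear SVM on samples from the unit ball to accuracy $\varepsilon$ in $O(1/(\lambda\varepsilon))$ iterations. The known lower bounds of order $1/\varepsilon$ need $\Omega(1/\varepsilon)$ features, and the one for the binary hinge loss also needs samples whose norms grow with $1/\varepsilon$. We construct a training set in the unit ball, with only $O(\log\frac1{\lambda\varepsilon})$ samples and features, on which these solvers take $\Omega(1/(\lambda\varepsilon))$ iterations whichever subgradients they choose. Both the rate and the number of samples are optimal up to constant factors. We then show that in a fixed dimension $d$ the worst case over all convex Lipschitz risks is $(\log\frac1\varepsilon)^{\Theta(d)}$ iterations.

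## 1 Introduction

A linear Support Vector Machine (SVM) is fitted to samples $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in\{\pm1\}$ by minimizing

$$J(w):=\frac\lambda2\|w\|^2+R_{\rm emp}(w),\qquad R_{\rm emp}(w):=\frac1n\sum_{i=1}^n\big[1-y_i\langle x_i,w\rangle\big]_+ , \tag{1}$$

where $[\cdot]_+:=\max(0,\cdot)$. The bundle method for regularized risk minimization (BMRM) [1, 2] applies to (1) and to any other convex risk. It starts at $w_0=0$. At an iterate $w_t$ it picks a subgradient $g_t$ of $R_{\rm emp}$ and stores the *cut* $\ell_t(w):=R_{\rm emp}(w_t)+\langle g_t,w-w_t\rangle$. For $t\ge1$, the iterate $w_t$ is the exact minimizer of the *model*

$$J_t(w):=\frac\lambda2\|w\|^2+R_t(w),\qquad R_t(w):=\max_{0\le r<t}\ell_r(w). \tag{2}$$

SVM-Perf [3] is the same method for (1), with the zero function as one more cut. With $J^*:=\min J$, progress is measured by

$$\varepsilon_t:=\min_{0\le r\le t}J(w_r)-J_t(w_t)\qquad\text{and}\qquad\delta_t:=\min_{0\le r\le t}J(w_r)-J^*\le\varepsilon_t .$$

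If all $\|x_i\|\le1$, then $\varepsilon_t<\varepsilon$ after $O(1/(\lambda\varepsilon))$ iterations [1]. Saha, Zhang and Vishwanathan [4] gave the lower bound $\varepsilon_t\ge1/(2\lambda t)$ for $t<d/2$, using a maximum of $d$ linear functions as the risk.¹ The same authors later treated the hinge loss [5]. For bounded samples they obtained an $\Omega(1/\varepsilon)$ bound only for a weaker variant, which replaces (2) by a line search. Their example for BMRM itself has $\Theta(1/\varepsilon)$ samples and features, with samples of norm $\Theta(1/\varepsilon)$. Scaled into the unit ball, it gives $\Omega((\lambda\varepsilon)^{-1/3})$ iterations.

The rate of BMRM on bounded samples was thus left open. This case matters because the $O(1/\sqrt{\lambda\varepsilon})$ guarantee for the accelerated solver of [4, 5] assumes bounded samples. The earlier lower bounds do not show that BMRM is slower under that assumption.

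We settle the question. Theorem 4 gives a training set in the unit ball on which BMRM needs $\Omega(1/(\lambda\varepsilon))$ iterations. It has $O(\log\frac1{\lambda\varepsilon})$ samples and features, so the slow phase lasts exponentially long in the dimension, compared with linearly long in [4, 5]. Theorems 5 and 6 show that in a fixed dimension the worst case is polylogarithmic in $1/\varepsilon$, with an exponent proportional to $d$.

Exponential examples in the spirit of Klee and Minty [6] are known for related methods. The one for Kelley's method in [7, Section 3.3] has no regularizer in the model. Those for Wolfe's method [8, 9] depend on points being discarded and inserted again. They contain few points, so a method that keeps every point solves them quickly. BMRM is dual to the fully corrective Frank–Wolfe method, whose linear convergence on polytopes is governed by a width that depends on the instance [10, 11]. Theorem 5 involves no such quantity.

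¹ As printed, the matrix in [4] contains the negative of each of its columns, and BMRM then stops after two steps. The bound on $\varepsilon_t$ holds once the matrix is replaced by an orthonormal one.

## 2 Preliminaries

We write $[k]:=\{1,\dots,k\}$, and $\mathbf 1_B$ for the indicator vector of a set $B$. Norms are Euclidean, and the norm of a linear form is that of its coefficient vector.

The minimizer and the minimum of $\frac\lambda2\|w\|^2+\max_{i\in[k]}\ell_i(w)$ depend continuously on the affine functions $\ell_i$. Indeed, when the coefficients converge, the minimizers stay bounded, the objectives converge uniformly on bounded sets, and the limit has a unique minimizer. We refer to this fact as *continuity*. Iterates will be identified through the following standard certificate.

**Lemma 1.** *Let $Q$ be a strongly convex quadratic, let $u_1,\dots,u_k$ be affine, and let $M>0$. Suppose that a point $z$ and multipliers $\mu_i\ge0$ satisfy*

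$$u_i(z)\le0,\qquad\mu_iu_i(z)=0,\qquad\nabla Q(z)+\sum_i\mu_i\nabla u_i=0,\qquad\sum_i\mu_i\le M .$$

*Then $z$ minimizes $Q+M\max(0,u_1,\dots,u_k)$, and the minimum is $Q(z)$.*

*Proof.* This function is at least $Q+\sum_i\mu_iu_i$. The latter is minimized at $z$, where both equal $Q(z)$. ∎

We first work with homogeneous objectives

$$\Phi(z):=Q(z)+M\sum_i[u_i(z)]_+,\qquad Q(z):=\tfrac12\|z\|^2+f(z), \tag{3}$$

in which $f$ and the *terms* $u_i$ are linear forms. The *pattern* of a point is the set of terms that are positive there. For a set $S$ of terms, $u_S$ denotes their sum, with $u_\emptyset=0$.

**Definition.** The *run* of (3) is the sequence $z^{(1)},z^{(2)},\dots$ in which $z^{(t)}$ minimizes the model $Q+M\max_{0\le r<t}u_{S_r}$. Here $S_0:=\emptyset$, and $S_r$ is the pattern of $z^{(r)}$ for $r\ge1$.

Thus the run is BMRM applied to (3), with $f$ as its first cut.

## 3 Lower Bounds

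The upper bound that we will match reads as follows for the regularizer in (1).

**Theorem 2** ([1, Theorem 4]). *Suppose that $J\ge0$ and that the subgradients of $R_{\rm emp}$ have norm at most $G$. If $\varepsilon<4G^2/\lambda$, then $\varepsilon_t<\varepsilon$ after at most $\log_2\frac{\lambda J(0)}{G^2}+\frac{8G^2}{\lambda\varepsilon}-4$ steps.*

For an SVM with $\|x_i\|\le1$ and $\lambda\le1$, this is at most $8/(\lambda\varepsilon)$. We first build an objective (3) whose run counts in binary, and then realize it by a training set.

### 3.1 A binary counter

Consider minimizing $\sum_k2^kv_k$ over $v\ge0$, and adding the constraint $\sum_{j\notin B}v_j\ge1$ whenever the solution is $\mathbf 1_B$. The solutions then count in binary. This reflects the description of superincreasing knapsacks by cover inequalities [12], from which we borrow only the idea.

Three obstacles separate this linear program from (3). The constraints $v\ge0$ must themselves arise as cuts. For this we use a chain-structured quadratic, as in the classical lower bounds for smooth minimization [7, Section 2.1]. The quadratic must not disturb the count, although the total norm of the terms has to stay bounded. Finally, no iterate may lie on a kink.

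Fix $L\ge1$ and put $M:=2^{L+3}$. For $k\in[L]$ define

$$c_k:=2^k-(3/2)^{k-1},\qquad C_k:=\sum_{j\le k}c_j=2^{k+1}-2(3/2)^k,\qquad\gamma_k:=\begin{cases}3^{-k}/12,&k<L,\\2^{-L-1},&k=L,\end{cases}$$

and set $C_0:=0$. Then $2^{k-1}\le c_k<2^k$ and $C_k<2^{k+1}$. For $j\in[L]$,

$$c_j-C_{j-1}=(3/2)^{j-1},\qquad\sum_{k=1}^{j-1}\gamma_kC_k^2\le\frac13\sum_{k=1}^{j-1}(4/3)^k\le(3/2)^{j-1}-1. \tag{4}$$

For $z=(z_0,\dots,z_L)\in\mathbb R^{L+1}$ define the linear forms

$$q:=\frac{z_0}{\sqrt M},\qquad s_0:=0,\qquad s_k:=\frac{z_k}{\sqrt{\gamma_k}},\qquad v_k:=\frac{s_k-s_{k-1}}{c_k},\qquad f:=s_L-Mq .$$

We use $(q,v_1,\dots,v_L)$ as coordinates. Then $s_k=\sum_{j\le k}c_jv_j$ and $Q=\frac M2q^2-Mq+\frac12\sum_k\gamma_ks_k^2+s_L$, so

$$\frac{\partial Q}{\partial q}=M(q-1),\qquad\frac{\partial Q}{\partial v_j}=c_j\pi_j,\qquad\text{where }\pi_j:=1+\sum_{k\ge j}\gamma_ks_k. \tag{5}$$

Let $g:=q+\sum_jv_j$ and $r_k:=\sum_{j<k}v_j+(k-1)v_k-(k-\frac32)q$. For a small $\tau>0$, the $3L$ terms are $q$ and

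$$\begin{aligned}
{\rm bit}_j&:=-v_j+\tau^Lg&&(j\in[L]),\\
{\rm guard}_j&:=-q-v_j-\tau^Lg&&(j\in[L]),\\
{\rm lock}_k&:=\tau^{L+1-k}r_k&&(2\le k\le L).
\end{aligned}$$

The bits produce the counting constraints, and the guards produce $v\ge0$. The locks make superseded cuts slack, which keeps the iterates off the kinks. We also set $h:=f/M+\frac12\sum_iu_i$, where the sum runs over all terms.

**Lemma 3.** *If $\tau>0$ is small enough, then $\|f\|\le M/2$ and $\sum_i\|u_i\|\le105$, and each of the first $L+2^L$ points $z$ of the run has the following properties.*

*(a) No term vanishes at $z$.*

*(b) $\Phi(z)\ge M/8$, and the value of the model minimized by $z$ is at most $\min\Phi-M/8$.*

*(c) $f(z)\ge-3M/2$ and $h(z)\ge-3L$.*

*Proof.* Throughout, $L$ is fixed and $\tau\to0$. Only finitely many conditions will be imposed on $\tau$.

*Step 1: norms.* We have $\|f\|^2=5M/4\le M^2/4$. Since $1/\gamma_k\le12\cdot3^k$,

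$$\|v_j\|^2\le\frac{12\cdot3^j+12\cdot3^{j-1}}{4^{j-1}}=64\,(3/4)^j,\qquad\text{so}\qquad\sum_j\|v_j\|<52 .$$

Hence the limit of $\sum_i\|u_i\|$ is at most $(L+1)/\sqrt M+104<105$.

*Step 2: the first $L$ points.* Let $G_j:=\{q,{\rm bit}_j,{\rm guard}_j\}$, so that $u_{G_j}=-2v_j$. We show that the first $L$ patterns are $G_L,\dots,G_1$. Suppose that the stored patterns are $\emptyset$ and the $G_i$ with $i>j$. Put $\Gamma_j:=\sum_{k\ge j}\gamma_k$, and note that $c_j\Gamma_j\le\frac18(2/3)^j+\frac12<1$. Consider the point

$$q=1,\qquad v_j=-\frac1{c_j\Gamma_j}<-1,\qquad v_i=0\quad(i\ne j). \tag{6}$$

There $s_k=0$ for $k<j$ and $s_k=-1/\Gamma_j$ for $k\ge j$. Thus $\pi_i=0$ for $i\le j$, and $\pi_i=1-\Gamma_i/\Gamma_j\in(0,1)$ for $i>j$. Give $u_{G_i}$ the multiplier $c_i\pi_i/2$. These multipliers sum to less than $M$, so by (5) and Lemma 1 the point (6) is next in the run.

At (6) we have $g<0$, so ${\rm bit}_i<0$ for $i\ne j$. Also $r_k\le-\frac12$ for $k\ge2$. For small $\tau$, the terms ${\rm bit}_j$ and ${\rm guard}_j$ are positive and the other guards are negative. So the pattern is $G_j$, and (a) holds.

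*Step 3: the candidate points for the count.* Order the sets $B\subseteq[L]$ by $\sum_{k\in B}2^k$, and define

$$P(B):=\{q\}\cup\{{\rm bit}_j:j\notin B\}\cup\{{\rm lock}_k:k\in B\text{ or }[k-1]\subseteq B\}.$$

Suppose that the stored patterns are $\emptyset$, all $G_j$, and the $P(A)$ with $A<B$. Steps 3 to 5 show that the next point has pattern $P(B)$. By induction, the run then passes through all $2^L$ sets.

For $k\in B$ let $A_k:=[k-1]\cup\{j\in B:j>k\}$, which precedes $B$. Let $z_B(\tau)$ minimize $Q$ subject to the $L$ equations

$$u_{G_j}=0\quad(j\notin B),\qquad u_{P(A_k)}=0\quad(k\in B), \tag{7}$$

and let $\nu_j$ and $\mu_k$ be their Lagrange multipliers. At $\tau=0$,

$$u_{P(A_k)}=q-v_k-\sum_{j>k,\ j\notin B}v_j .$$

So at $\tau=0$ the equations (7) are linearly independent and define the line $v=q\mathbf 1_B$. The linear system for $z_B(\tau)$ and the multipliers is therefore nonsingular at $\tau=0$, and its solution is continuous there.

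We compute this solution at $\tau=0$. On the line, $s_k=qY_k$ with $Y_k:=\sum_{j\in B\cap[k]}c_j\in[0,C_k]$. We have $Y_L<M/4$, and (4) gives $\sum_k\gamma_kY_k^2\le(3/2)^{L-1}+2^{L+1}\le3M/8$. The minimum is thus attained at

$$q_B:=\frac{M-Y_L}{M+\sum_k\gamma_kY_k^2}\in\Big[\frac6{11},1\Big],\qquad\text{with}\qquad Q=-\frac12(M-Y_L)q_B<-\frac{3M}{16}. \tag{8}$$

In particular $0\le s_k\le C_k$, and $1\le\pi_j\le1+\sum_k\gamma_k2^{k+1}<3$.

Stationarity in $v_k$ for $k\in B$ gives $\mu_k=c_k\pi_k>0$. Stationarity in $v_j$ for $j\notin B$ gives

$$2\nu_j=c_j\pi_j-\sum_{k\in B,\,k<j}c_k\pi_k\ \ge\ c_j\pi_j-\sum_{k<j}c_k\pi_k=\pi_j(c_j-C_{j-1})-\sum_{i<j}\gamma_is_iC_i\ \ge\ 1 .$$

Here we used $\pi_k=\pi_j+\sum_{k\le i<j}\gamma_is_i$ and then (4). The multipliers sum to at most $\sum_jc_j\pi_j<3C_L<M$. For small $\tau>0$ they remain positive, with sum below $M$.

*Step 4: the other stored cuts.* To apply Lemma 1 we need $u_S\le0$ at $z_B(\tau)$ for every stored pattern $S$. This holds for each $G_j$, because $v_j=0$ for $j\notin B$ and $v_j\to q_B>0$ for $j\in B$.

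Let $A<B$, and let $k$ be the largest element on which they differ, so that $k\in B\setminus A$. If $A=A_k$, then $u_{P(A)}=0$ by (7). Otherwise $k\ge2$ and $[k-1]\not\subseteq A$. We compare $P(A)$ with $P(A_k)$.

- $P(A)$ contains the bits of $P(A_k)$, and also ${\rm bit}_j$ for $j\in[k-1]\setminus A$. Each of these is at most $\tau^Lg$, since $v_j\ge0$.
- Neither $A$ nor $A_k$ contains $k$. So for $i>k$, each of the two patterns contains ${\rm lock}_i$ exactly when $i\in B$.
- ${\rm lock}_k$ belongs to $P(A_k)$ and not to $P(A)$.
- The locks with index below $k$ are $O(\tau^{L+2-k})$.

Since $u_{P(A_k)}=0$ and $\tau^L\le\tau^{L+2-k}$, we obtain

$$u_{P(A)}\le-\tau^{L+1-k}\big(r_k-O(\tau)\big).$$

This is negative for small $\tau$, because $k\in B$ makes the limit of $r_k$ at least $q_B/2$. By Lemma 1, $z_B(\tau)$ is the next point of the run.

*Step 5: its pattern.* For small $\tau$, both $q$ and $g$ are positive at $z_B(\tau)$. Hence ${\rm bit}_j=\tau^Lg>0$ for $j\notin B$. The other bits, and all guards, have limits at most $-q_B$. Finally,

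$$r_k\to q_B\Big(|B\cap[k-1]|+(k-1)\mathbf 1_B(k)-(k-1)+\tfrac12\Big).$$

This limit is at least $q_B/2$ if $k\in B$ or $[k-1]\subseteq B$, and at most $-q_B/2$ otherwise. So the pattern is $P(B)$, and (a) holds.

*Step 6: (b) and (c).* By continuity it suffices to prove strict inequalities at $\tau=0$, for the points (6) and $z_B(0)$. We have

$$\Phi\ge Q+Mq=\tfrac M2q^2+\tfrac12\sum_k\gamma_ks_k^2+s_L .$$

At (6) the right side is $M/2-1/(2\Gamma_j)\ge3M/8$. At $z_B(0)$ it is at least $Mq_B^2/2>M/8$.

At $\tau=0$ we also have $\Phi\ge0$ everywhere, since $M[q]_+\ge Mq$ and $M[-v_j]_+\ge-c_jv_j$. By Lemma 1 the value of the model is $Q$. It is below $-M/2$ at (6), and below $-3M/16$ at $z_B(0)$ by (8). This proves (b).

At all these points $0<q\le1$, $v_j\le1$ and $s_L\ge-1/\gamma_L=-M/4$. Therefore $f\ge-5M/4$ and $\sum_iu_i=(1-L)q-2\sum_jv_j\ge1-3L$. So $h\ge-\frac34-\frac{3L}2>-3L$, which proves (c). ∎

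### 3.2 From the counter to a training set

An SVM has no linear term, all its kinks are at margin 1, and its first cut is determined by $w_0=0$. Two more features suffice to handle these restrictions.

**Theorem 4.** *Let $\lambda,\varepsilon>0$ satisfy*

$$\lambda\le\frac1{200},\qquad\lambda\varepsilon\le10^{-9},\qquad\varepsilon\log_2\frac1{\lambda\varepsilon}\le\frac1{500}.$$

*There is a training set with $d\le\log_2\frac1{\lambda\varepsilon}$ features, $n\le96d$ samples and all $\|x_i\|\le1$, on which BMRM satisfies*

$$\delta_t>\varepsilon\quad\text{and}\quad J_t(w_t)<J^*-\varepsilon\qquad\text{for all }1\le t\le2^{d-3},\qquad\text{where }2^{d-3}>\frac{10^{-9}}{\lambda\varepsilon}.$$

*The risk is differentiable at $w_0$ and at all these iterates, so the choice of subgradients plays no role. The same conclusions hold for SVM-Perf.*

*Proof.* Let $L\ge1$ be the largest integer with $2^L\le2\cdot10^{-9}/(\lambda\varepsilon)$. Put $d:=L+3$ and $\eta:=9\varepsilon$. The stated bounds on $d$ hold, and $L\eta\le1/48$.

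Take the objective of Lemma 3, and split each term $u$ into $\lceil L\|u\|/35\rceil$ equal parts. This changes neither $\Phi$, nor $h$, nor the points of the run. It leaves $N\le6L$ terms $u_1,\dots,u_N$, each of norm at most $35/L\le210/N$.

*The samples.* Parametrize $w\in\mathbb R^d$ by $(a,b,z)\in\mathbb R\times\mathbb R\times\mathbb R^{L+1}$ through

$$w=\frac1{\sqrt\lambda}\Big(a,\ b,\ \sqrt{\eta/M}\,z\Big),\qquad\text{so that}\qquad\frac\lambda2\|w\|^2=\frac{a^2+b^2}2+\frac\eta{2M}\|z\|^2 .$$

We specify each sample by its margin $y_i\langle x_i,w\rangle$, which is a linear form in $(a,b,z)$. The labels are arbitrary. For a small $\sigma>0$, take the following $n=16N\le96d$ samples.

| Sample | Copies | Margin |
|---|---|---|
| $i^+$, for $i\in[N]$ | $1$ | $4a-8N\eta\,u_i(z)+\sigma(8b-13a)$ |
| $i^-$, for $i\in[N]$ | $1$ | $4a+8N\eta\,u_i(z)-\sigma(8b-13a)$ |
| carrier | $13N$ | $\frac12b-\frac{16}{13}\eta\,h(z)$ |
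| starter | $N$ | $-4a+8b+16\eta\,h(z)$ |

A margin $\theta a+\theta'b+\eta u(z)$ belongs to a sample of squared norm $\lambda(\theta^2+\theta'^2)+\eta\lambda M\|u\|^2$. We have $8N\|u_i\|\le1680$, $\|h\|\le53$ and $\eta\lambda M=72\cdot2^L\lambda\varepsilon\le1.44\cdot10^{-7}$. So at $\sigma=0$ every squared norm is at most

$$80\lambda+1680^2\cdot1.44\cdot10^{-7}<0.81 .$$

For small $\sigma$ all samples therefore lie in the unit ball.

*A prescribed sequence of cuts.* Each set $I$ of samples defines the affine minorant $\frac1n\sum_{i\in I}(1-y_i\langle x_i,w\rangle)$ of $R_{\rm emp}$, which we call the cut of $I$. For $S\subseteq[N]$, let $I(S)$ consist of the carriers, the $i^+$ with $i\in S$, and the $i^-$ with $i\notin S$. Let $I_0$ be the set of all samples. For $1\le t\le L+2^L+1$ let $I_t:=I(S_{t-1})$, where the $S_r$ are the patterns of the run.

For $\sigma\ge0$ put $w_0(\sigma):=0$, and let $w_t(\sigma)$ minimize the model formed from the cuts of $I_0,\dots,I_{t-1}$. We claim that for small $\sigma>0$, the samples in $I_t$ have margin below 1 at $w_t(\sigma)$, and all others have margin above 1. By induction, the claim implies that the $w_t(\sigma)$ are the iterates of BMRM and that the risk is differentiable at them.

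The claim is clear for $t=0$. The cut of $I_0$ is $1-\frac14a-\frac{29}{32}b$, so $w_1(\sigma)$ has $(a,b,z)=(\frac14,\frac{29}{32},0)$. There $i^\pm$ has margin $1\pm4\sigma$, the carriers have margin $\frac{29}{64}$, and the starters have margin $\frac{25}4$. This proves the claim for $t=1$.

For $t\ge2$ it suffices, by continuity, to prove the claim at $\sigma=0$. The cut of $I(S)$ is then

$$\frac78-\frac14a-\frac{13}{32}b+\frac\eta M\big(f(z)+Mu_S(z)\big). \tag{9}$$

Without the cut of $I_0$, the model separates in $a$, $b$ and $z$, and its minimizer is $(\frac14,\frac{13}{32},z^{(t-1)})$. At that point the cut of $I_0$ equals $\frac{583}{1024}$. By Lemma 3(c), the cut of $I_1$ is at least $\frac{663}{1024}-\frac32\eta$, which is larger. Hence that point is $w_t(0)$.

The margin of $i^\pm$ at $w_t(0)$ is $1\mp8N\eta\,u_i(z^{(t-1)})$. By Lemma 3(a), it lies strictly on the required side of 1. By Lemma 3(c), $\eta h\ge-3L\eta\ge-\frac1{16}$. So the carriers have margin at most $\frac{13}{64}+\frac1{13}<1$, and the starters have margin at least $\frac94-1>1$. The claim follows.

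*The gaps.* Let $\sigma=0$. Maximizing (9) over $S$ and completing squares gives, with $\bar J:=\frac{1559}{2048}$,

$$J(w)\ \ge\ \bar J+\frac12\Big(a-\frac14\Big)^2+\frac12\Big(b-\frac{13}{32}\Big)^2+\frac\eta M\Phi(z). \tag{10}$$

Equality holds at $(\frac14,\frac{13}{32},0)$. Therefore $\bar J+\frac\eta M\min\Phi\le J^*\le\bar J$.

By (10), $J(w_t(0))\ge J^*+\eta/8$ for every $t$ in our range. For $t\le1$ this holds because $z=0$ and $|b-\frac{13}{32}|\ge\frac{13}{32}$. For $t\ge2$ it follows from Lemma 3(b).

For $t\ge2$ the minimum of the model is $\bar J+\frac\eta MQ(z^{(t-1)})$, which is at most $J^*-\eta/8$ by Lemma 3(b). The minimum for $t=1$ is no larger. Since $\eta/8>\varepsilon$, continuity gives both inequalities of the theorem for small $\sigma>0$.

Finally, $R_1(w_1)=\frac{119}{1024}$, and $R_t(w_t)>\frac12$ for $t\ge2$. The extra zero cut of SVM-Perf is thus inactive at these points, and its iterates are the same. ∎

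For any fixed $\lambda\le1/200$, the hypotheses hold for all small $\varepsilon$. Theorems 2 and 4 then show that the worst case on the unit ball is $\Theta(1/(\lambda\varepsilon))$, with absolute constants. For samples of norm at most $R$, rescaling replaces $\lambda$ by $\lambda/R^2$.

The number of samples is optimal up to a constant factor. If each sample is either included in the subgradient or left out, there are at most $2^n$ different cuts. Every iteration with $\varepsilon_t>0$ produces a new one, so $T$ such iterations require $n\ge\log_2T$.

## 4 Polylogarithmic Convergence Rates in Fixed Dimension

The dimension in Theorem 4 grows slowly, and we now show that it has to grow. In this section $R_{\rm emp}$ is an arbitrary convex function.

**Theorem 5.** *Let $R_{\rm emp}:\mathbb R^d\to\mathbb R$ be convex and $G$-Lipschitz, and let $0<\varepsilon\le G^2/\lambda$. Put $m:=d+1$ and $K:=4G^2/(\lambda\varepsilon)$. For any choice of subgradients, $\varepsilon_T>\varepsilon$ implies*

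$$T<(3m)^{2m^2}(\log_2K)^m .$$

*Proof.* The gaps $\varepsilon_s$ do not increase. So for every $s\in[T]$ we have $R_{\rm emp}(w_s)-R_s(w_s)\ge\varepsilon_s>\varepsilon$. Identify an affine function $\ell$ on $\mathbb R^d$ with its coefficient vector in $\mathbb R^m$, and define the affine functions

$$\beta_s(\ell):=\frac{R_{\rm emp}(w_s)-\ell(w_s)}{R_{\rm emp}(w_s)-R_s(w_s)}\qquad(s\in[T]).$$

For $t\ge1$, optimality in (2) says that $-\lambda w_t$ is a convex combination of the gradients of the active cuts. Hence $\|w_t\|\le G/\lambda$, and $0\le R_{\rm emp}(w_s)-\ell_r(w_s)\le2G\|w_s-w_r\|\le4G^2/\lambda$. For $0\le r\le T$ this gives

$$0\le\beta_s(\ell_r)\le K,\qquad\beta_s(\ell_s)=0,\qquad\beta_s(\ell_r)\ge1\ \text{ if }r<s. \tag{11}$$

Fix $t\in[T]$. By Carathéodory's theorem, the convex combination for $w_{t+1}$ can be chosen with weights $\alpha^t_0,\dots,\alpha^t_t$ of which at most $m$ are nonzero. The function $\frac\lambda2\|w\|^2+\sum_r\alpha^t_r\ell_r(w)$ then has minimum $J_{t+1}(w_{t+1})$.

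For $s\in[t]$ this minimum is strictly larger than $J_s(w_s)$. Indeed, $J_{t+1}\ge J_s$, the point $w_s$ is the only minimizer of $J_s$, and $J_{t+1}(w_s)=J(w_s)>J_s(w_s)$. Evaluating the function at $w_s$ gives $\sum_r\alpha_r^t\ell_r(w_s)>R_s(w_s)$, that is,

$$\sum_{r=0}^t\alpha^t_r\big(1-\beta_s(\ell_r)\big)>0\qquad(s\in[t]). \tag{12}$$

Let $W\subseteq[T]$ be an interval. Call $r\in W$ *flat in $W$* if $\beta_s(\ell_r)\le m$ for all $s\in W$ with $s\le r$. By (11) and Lemma 7 in Appendix A, the number of flat indices is at most

$$F:=(1+m\log_2K)(4m^2+1)^m .$$

We next show that for each $t\in W$, the support of $\alpha^t$ contains an index that is flat in $W$. Let $s\in W$ with $s\le t$. By (11), the summands of (12) with $r<\min W$ are nonpositive. Hence

$$\sum_{r\in W,\,r\le t}\alpha^t_r\beta_s(\ell_r)<\sum_{r\in W,\,r\le t}\alpha^t_r .$$

So $\alpha^t$ puts positive weight on $W$. Let $r$ be an index of largest weight in $W$. The right side is at most $m\alpha^t_r$, and the summands on the left are nonnegative, so $\beta_s(\ell_r)<m$. Thus $r$ is flat in $W$.

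We now prove the following by induction on $j$: if for every $t\in W$ the support of $\alpha^t$ has at most $j$ elements in $W$, then $|W|+1\le(F+1)^j$. For $j=0$, the previous paragraph shows that $W$ is empty. For $j\ge1$, deleting the flat indices splits $W$ into at most $F+1$ intervals $W'$, possibly empty, with $|W|+1=\sum_{W'}(|W'|+1)$. By the previous paragraph, each $W'$ satisfies the hypothesis for $j-1$. This completes the induction.

Take $W=[T]$ and $j=m$. Since $m\ge2$ and $K\ge4$, we have $F+1\le2m(4m^2+1)^m\log_2K\le(3m)^{2m}\log_2K$, and the theorem follows. ∎

In particular, no single finite-dimensional problem with a Lipschitz risk makes BMRM take $\Omega(1/\varepsilon)$ iterations for all $\varepsilon$. Any problem that needs $\Omega(K)$ iterations has $d=\Omega(\sqrt{\log K/\log\log K})$. The exponent of the logarithm in Theorem 5 has the right order, as the next result shows.

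**Theorem 6.** *Let $d\ge2$ and $\lambda=1$. There is a constant $\kappa_d>0$ such that, for every small enough $\varepsilon$, some convex, piecewise linear, 1-Lipschitz risk on $\mathbb R^d$ has $\varepsilon_t>\varepsilon$ for all*

$$1\le t\le\kappa_d\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{\lfloor d/2\rfloor}.$$

The proof uses a counter with $\lfloor d/2\rfloor$ digits in a large base, and is given in Appendix B.

## 5 Discussion and Conclusions

The $O(1/(\lambda\varepsilon))$ bound for BMRM and SVM-Perf is attained by ordinary binary SVMs with bounded samples, started at the origin. The accelerated solver of [4, 5] therefore has a better worst case than these methods under the same assumption on the data. Our training sets also show that the number of iterations can be exponential in both $n$ and $d$. In a fixed dimension BMRM is much faster, although for $d\ge4$ Theorem 6 rules out a uniform $O(\log\frac1\varepsilon)$ bound on its stopping time.

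These are worst-case statements in exact arithmetic, and we have not optimized the constants. The proofs do not cover variants that discard cuts or add a line search. The least dimension in which $\Omega(K)$ iterations can occur remains open. Our results place it between the orders $\sqrt{\log K/\log\log K}$ and $\log K$.

## Appendix

### A A packing lemma

The proof uses the classical device, due to Auerbach, of choosing a basis of maximal determinant.

**Lemma 7.** *Let $K\ge1$, let $p_1,\dots,p_k\in\mathbb R^m$, and let $\beta_1,\dots,\beta_k$ be affine functions with $0\le\beta_i(p_j)\le K$ for all $i,j$. Suppose that $\beta_i(p_i)=0$, that $\beta_i(p_j)\ge1$ for $j<i$, and that $\beta_i(p_j)\le m$ for $j>i$. Then $k\le(1+m\log_2K)(4m^2+1)^m$.*

*Proof.* Assume $k\ge2$. Let $X$ be the set of all differences $p_j-p_l$. We work in its span, which has some dimension $e\in[m]$. Put

$$X_i:=\{p_j-p_l:j,l\ge i\}\cup K^{-1}X .$$

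These sets decrease with $i$. The linear part $\phi_i$ of $\beta_i$ satisfies $|\phi_i|\le m$ on $X_i$.

Let $V_i$ be the largest absolute determinant of $e$ vectors from $X_i$. Then $V_1\ge\dots\ge V_k\ge K^{-e}V_1>0$. Grouping the indices by $\lfloor\log_2(V_1/V_i)\rfloor$ splits $[k]$ into at most $1+m\log_2K$ intervals.

Consider one such interval $\{i,\dots,j\}$, so that $V_i<2V_j$. Choose a basis from $X_j$ that attains $V_j$. By Cramer's rule, every vector of $X_i$ has all its coordinates in $[-2,2]$ in this basis. This applies to $p_l-p_j$ for $i\le l\le j$.

For $i\le l<l'\le j$ we have $\phi_{l'}(p_l-p_{l'})\ge1$, while $|\phi_{l'}|\le m$ on each basis vector. So $p_l-p_j$ and $p_{l'}-p_j$ differ by at least $1/m^2$ in some coordinate. The cube $[-2,2]^e$ contains at most $(4m^2+1)^e$ points separated in this way, which bounds the length of the interval. ∎

### B Proof of Theorem 6

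Put $D:=\lfloor d/2\rfloor$, and let $p\ge2$ be an integer. If $d$ is odd, the risk will not depend on the last coordinate.

*One digit.* In the plane with coordinates $(x,y)$, put $P_0:=(0,0)$. For $c\in[p]$ put

$$P_{2c-1}:=(c-1,c^2),\qquad P_{2c}:=(c,c^2),$$

$$\phi_{2c-1}:=c^2-y,\qquad\phi_{2c}:=c-x,\qquad\psi_{2c}:=y-2cx+c^2 .$$

Then $\phi_i(P_j)\in[1,p^2]$ for $j<i$, and $\phi_i(P_j)\le0$ for $j\ge i$. Since $\psi_{2c}=(y-x^2)+(x-c)^2$, it vanishes at $P_{2c}$ and is at least 1 at every other $P_j$.

*Words.* A *word* is a sequence $\omega=(i_1,\dots,i_k)$ in $[2p]$, with $0\le k\le D$, in which every entry except possibly the last is even. Pad words with zeros to length $D$ and order them lexicographically. Let $\xi^\omega:=(P_{i_1},\dots,P_{i_D})\in(\mathbb R^2)^D$.

Put $\rho:=1/(2p^2)$ and $\Lambda:=6p^5$. For $\xi=(\xi_1,\dots,\xi_D)$ define $Q(\xi):=\frac12\sum_j\Lambda^{D-j}\|\xi_j\|^2$ and $u_\emptyset:=0$. For a word of length $k\ge1$ define

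$$\tilde u_\omega(\xi):=\phi_{i_k}(\xi_k)-p^2\sum_{j<k}\psi_{i_j}(\xi_j),\qquad u_\omega:=\rho^{\,2p(D-k)+i_k}\,\tilde u_\omega .$$

Let $\omega'$ have length $k\ge1$. If the padded word $\omega$ agrees with $\omega'$ in its first $k-1$ entries and has a smaller $k$-th entry, then $\tilde u_{\omega'}(\xi^\omega)\in[1,p^2]$. Otherwise $\tilde u_{\omega'}(\xi^\omega)\le0$. In particular, $u_{\omega'}(\xi^\omega)\le0$ whenever $\omega'\le\omega$.

Suppose that $\omega$ is not the last word. By the choice of $\rho$, the unique largest $u_{\omega'}(\xi^\omega)$ is the positive one with the greatest length and, subject to that, the least last entry. The word $\omega'$ selected in this way is the successor of $\omega$, because every prefix of a word is a word.

*Multipliers.* Let $\omega$ have length $k$. For $j\le k$ write $P_{i_j}=(x,y)$, and consider the words $(i_1,\dots,i_{j-1},i)$ with $i\in\{i_j-1,i_j\}$ and $i\ge1$. They are at most $\omega$, and their functions $\tilde u$ vanish at $\xi^\omega$. Working down from $j=k$, give the functions with odd and even $i$ the respective multipliers

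$$\Lambda^{D-j}y-p^2\Sigma_{j+1}\qquad\text{and}\qquad\Lambda^{D-j}x+2xp^2\Sigma_{j+1}.$$

Here $\Sigma_j$ is the sum of the multipliers assigned at levels $j,\dots,k$, and $\Sigma_{k+1}=0$. If $i_j=1$, the even word is absent, but then $x=0$ and its multiplier would be zero.

These choices give stationarity in every block. Also $\Sigma_j\le2p^2\Lambda^{D-j}+2p^3\Sigma_{j+1}$. Downward induction, using $y\ge1$, shows that $\Sigma_j\le3p^2\Lambda^{D-j}$ and that all multipliers are nonnegative. The corresponding multipliers for the scaled functions $u$ sum to at most $3p^2\Lambda^D\rho^{-2pD}$.

*The risk.* Let $\xi^0$ have every block equal to $(p+1,(p+1)^2)$. Then $u_\omega(\xi^0)<0$ for all nonempty words, and $Q(\xi^0)\ge Q(\xi^\omega)+1$ for all words. Define

$$M:=\rho^{-2pD}\big(3p^2\Lambda^D+Q(\xi^0)\big),\qquad J:=Q+M\max_\omega u_\omega .$$

Let $w$ have blocks $\Lambda^{(D-j)/2}(\xi_j-\xi^0_j)$. Then $J$ equals $\frac12\|w\|^2$ plus a convex piecewise linear risk, and $w=0$ corresponds to $\xi^0$. The first cut is that of the empty word. By Lemma 1 and the facts above, the iterates $w_1,w_2,\dots$ are the points $\xi^\omega$ in increasing order, and the model has value $Q(\xi^\omega)$ at each.

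At $\xi^0$, and at every $\xi^\omega$ except the last, we have $J\ge Q(\xi^0)$. There are more than $p^D$ words, so $\varepsilon_t\ge1$ for $1\le t\le p^D$.

The risk is $G$-Lipschitz with $G=p^{Cp}$, where $C$ depends only on $D$. Replace $J(w)$ by $J(Gw)/G^2$. This keeps $\lambda=1$, makes the risk 1-Lipschitz, and divides every $\varepsilon_t$ by $G^2$. Finally take

$$p:=\left\lfloor\frac{\log(1/\varepsilon)}{3C\log\log(1/\varepsilon)}\right\rfloor .$$

For small $\varepsilon$ we have $p\ge2$ and $G^{-2}>\varepsilon$, so $\varepsilon_t>\varepsilon$ for all $1\le t\le p^D$. ∎
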